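# On simultaneously tight convex envelopes for bivariate quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how tight the convex envelopes of two indefinite bivariate quadratic functions can be over the same convex polygon of given area. The error of the first envelope is measured in the $L^p$ norm and that of the second in the $L^q$ norm. For every such pair of functions and all $1\le p,q\le\infty$ we find the exact infimum of the product of the two errors. It is zero if the functions are strictly convex along a common direction, and positive otherwise. The critical case is that of the convex and concave envelopes of one function. In this case, for finite $p$ and $q$, the optimal convex domains are precisely the suitably oriented affine images of $\{|x|^{2p}+|y|^{2q}\le 1\}$. The proof rests on an area-preserving symmetrization which bounds the whole distribution of both errors at once.

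KEYWORDS: convex envelopes, bivariate quadratic functions, symmetrization, inscribed rectangles, isoperimetric inequalities.

## 1 Introduction

The strength of a convex relaxation depends on the underestimator and also on the region over which it is built. For bivariate quadratic functions the best underestimator, the convex envelope, is now available over very general regions. The envelopes of $xy$ over boxes go back to [9], and those over some triangles are derived in [6]. In [8] Locatelli and Schoen treat functions with indefinite Hessian over triangles and general convex polygons. They also select quadratic underestimators by minimizing the integral of the error. In [7] the envelope over a polygon is obtained from KKT systems, and in [10] it is used to generate cuts. Recent algorithms cover piecewise linear-quadratic functions [5] and nonconvex polygons [4].

Less is known about which regions are good. In [6] boxes are compared with particular triangles. In [1, 3, 11] optimal triangles are sought for the piecewise *linear* approximation of indefinite quadratic functions in the maximum norm. These works optimize over a family of shapes with finitely many parameters.

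A *convex domain* is a compact convex set $K\subset\mathbb R^2$ with area $|K|>0$. Following [8], we denote by $CE_{f,K}$ the convex envelope of $f$ over $K$, and we set
$$e_{f,K}=f-CE_{f,K},\qquad E_p(f,K)=\Big(\frac1{|K|}\int_K e_{f,K}^{\,p}\Big)^{1/p},\qquad E_\infty(f,K)=\max_K e_{f,K}.$$

For a single indefinite quadratic function there is no best polygon of given area. The error tends to zero when the polygon is stretched along a direction of strict convexity. But one region usually has to serve several functions, for instance an objective and a constraint, or both $f$ and $-f$ when $f$ occurs in an equation. This leads to our question. *How tight can two convex envelopes be over the same polygon of given area, and which shapes are best?*

Let $f_1,f_2$ be indefinite quadratic functions with no common direction of strict convexity. We prove that, for all $1\le p,q\le\infty$ and all convex domains $K$,
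$$E_p(f_1,K)\,E_q(f_2,K)\ \ge\ \kappa_{p,q}\,D(f_1,f_2)\,|K|^2. \tag{1}$$
The positive factors $\kappa_{p,q}$ and $D(f_1,f_2)$ are explicit, and the constant cannot be improved for any such pair, even among polygons. If a common direction of strict convexity exists, no positive constant is valid. Since (1) holds for the envelopes, it holds for all convex underestimators, including the quadratic ones of [8].

Steiner symmetrization is not directly suited to this problem. It preserves the chords in one direction, while the two envelopes depend on two transversal families of chords. We use instead the inscribed parallelograms whose sides are conjugate with respect to the quadratic form. The closest earlier idea is due to Schwartz [13], and is related to work of Tao [14]. He shows that the side lengths of a suitable path of inscribed *Euclidean* rectangles trace a curve enclosing the area of the domain. Our area identity is the indefinite analogue of his. The additional fact which yields inequalities is that, in the indefinite case, all four vertices move monotonically.

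Section 2 constructs the family of parallelograms. Section 3 derives the symmetrization from it. Section 4 proves (1), finds the optimal domains, and applies the result to subdivisions.

## 2 Rectangles inscribed in a convex domain

In this section and the next we work with
$$h(x,y)=x^2-y^2,\qquad \langle a,b\rangle=a_1b_1-a_2b_2 .$$
For $\psi\in\mathbb R$ let $u=(\cosh\psi,\sinh\psi)$ and $v=(\sinh\psi,\cosh\psi)$. Then
$$h(u)=1,\quad h(v)=-1,\quad \langle u,v\rangle=0,\quad \det(u,v)=1,\quad \frac{du}{d\psi}=v,\quad \frac{dv}{d\psi}=u .$$

By a *rectangle* we mean a tuple $(c,\psi,r,s)$ with $c\in\mathbb R^2$ and $r,s\ge0$. Its vertices, in counterclockwise order, are
$$V_k=c+\varepsilon_k r u+\eta_k s v,\qquad (\varepsilon_k,\eta_k)=(1,1),\,(-1,1),\,(-1,-1),\,(1,-1)\quad\text{for }k=1,\dots,4 .$$
It is *nondegenerate* if $r,s>0$, and *inscribed* in $K$ if all its vertices belong to $\partial K$.

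Consider a velocity $(\dot c,\dot\psi,\dot r,\dot s)$ and write $\dot c=\gamma_1u+\gamma_2v$. Then $\dot V_k=\varepsilon_kX_ku+\eta_kY_kv$, where
$$X_k=\dot r+\varepsilon_k\gamma_1+\varepsilon_k\eta_k s\dot\psi,\qquad Y_k=\dot s+\eta_k\gamma_2+\varepsilon_k\eta_k r\dot\psi . \tag{2}$$
It follows that
$$X_1+X_2=X_3+X_4=2\dot r,\qquad Y_1+Y_4=Y_2+Y_3=2\dot s, \tag{3}$$
$$X_1-X_4=X_3-X_2=2s\dot\psi,\qquad Y_1-Y_2=Y_3-Y_4=2r\dot\psi . \tag{4}$$

We call a convex domain *regular* if it is strictly convex and has a smooth boundary.

**Lemma 2.1** *Consider a nondegenerate rectangle inscribed in a regular domain $K$, and a nonzero velocity for which every $\dot V_k$ is tangent to $\partial K$. Then either $X_k<0<Y_k$ for all $k$, or $Y_k<0<X_k$ for all $k$.*

**Proof.** Let $n_k$ be the Euclidean outer normal at $V_k$. The points $V_k-2\varepsilon_kru$ and $V_k-2\eta_ksv$ belong to $K$. By strict convexity, $\varepsilon_k\,n_k\cdot u>0$ and $\eta_k\,n_k\cdot v>0$. Hence $n_k\cdot\dot V_k=0$ implies
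$$\sigma_k:=\operatorname{sign}Y_k=-\operatorname{sign}X_k\in\{-1,0,1\}.$$
After changing the sign of the velocity if necessary, we have $\dot\psi\ge0$. Then (4) gives $X_1\ge X_4$, $Y_3\ge Y_4$, $X_3\ge X_2$ and $Y_1\ge Y_2$. In this order, these inequalities yield
$$\sigma_1\le\sigma_4\le\sigma_3\le\sigma_2\le\sigma_1 .$$
So the four signs coincide. If they were zero, the velocity would vanish by (2)–(4). □

For Euclidean rectangles two of the four differences in (4) have the opposite sign, and the argument breaks down.

**Lemma 2.2** *Every regular domain has a nondegenerate inscribed rectangle.*

**Proof.** Let $m\in[-1,1]$. The length of a chord parallel to $(1,m)$ is a strictly concave function of its position, and vanishes at the two extreme positions. So exactly two such chords have half the maximal length, and they depend continuously on $m$. Their endpoints can be written as $c\pm a\pm b$, where $a$ is a positive multiple of $(1,m)$ and $\det(a,b)>0$.

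We have $\langle a,b\rangle=\det(a,b)>0$ for $m=-1$, and $\langle a,b\rangle=-\det(a,b)<0$ for $m=1$. Thus $\langle a,b\rangle=0$ for some $m\in(-1,1)$. With $\tanh\psi=m$, this means that $a=ru$ and $b=sv$ for some $r,s>0$. □

For a moving rectangle and $\tau\in[-1,1]$ we define
$$J_+=\tfrac r2\big[(1+\tau)Y_1+(1-\tau)Y_2\big],\qquad J_-=\tfrac r2\big[(1+\tau)Y_4+(1-\tau)Y_3\big],$$
$$L_+=-\tfrac s2\big[(1+\tau)X_1+(1-\tau)X_4\big],\qquad L_-=-\tfrac s2\big[(1+\tau)X_2+(1-\tau)X_3\big].$$
These are the rates at which the four sides sweep area. By (3),
$$J_++J_-=2r\dot s,\qquad L_++L_-=-2s\dot r . \tag{5}$$
The next theorem says that each pair of opposite sides can be made to sweep the domain exactly once.

**Theorem 2.1** *For every convex domain $K$ there is a Lipschitz family $(c,\psi,r,s)(t)$, $t\in[0,1]$, of inscribed rectangles such that:*

1. *$s(0)=r(1)=0$;*
2. *$X_k\le0\le Y_k$ for all $k$ and almost all $t$, so that $r$ is nonincreasing, $s$ is nondecreasing, and $J_\pm,L_\pm\ge0$;*
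3. *for every nonnegative Borel function $F$,*
$$\int_KF=\sum_\pm\int_0^1\!\!\int_{-1}^1F(c+\tau ru\pm sv)\,J_\pm\,d\tau\,dt=\sum_\pm\int_0^1\!\!\int_{-1}^1F(c\pm ru+\tau sv)\,L_\pm\,d\tau\,dt. \tag{6}$$

**Proof.** In the first three steps $K$ is regular.

*Step 1: the family.* The set $M$ of nondegenerate inscribed rectangles is defined by four equations in $\mathbb R^3\times(0,\infty)^2$. It is nonempty by Lemma 2.2. By Lemma 2.1 and (3), the functional $\dot s-\dot r$ is injective on the kernel of the linearized equations. This kernel therefore has dimension one, $M$ is a smooth curve, and $s-r$ has no critical point on $M$.

We parametrize one component of $M$ by $t=s-r\in(t_0,t_1)$. Along it $X_k<0<Y_k$. The point $c$ is interior to $K$, and
$$\det(V_k-c,\dot V_k)=\varepsilon_k\eta_k(rY_k-sX_k).$$
Hence $V_1,V_3$ move strictly counterclockwise and $V_2,V_4$ move strictly clockwise. The boundary arcs $V_1V_2$ and $V_3V_4$ shrink at both ends, while the other two arcs grow. The total distance travelled by the vertices is thus at most the perimeter of $K$. In particular, the vertices converge as $t\to t_0$ and as $t\to t_1$.

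As $t\to t_1$, the increasing function $s$ has a positive limit. Since $2sv=V_1-V_4$ converges, so does $\psi$. If $r$ had a positive limit, the limiting rectangle would lie in the same component of $M$ and would have $s-r=t_1$, which is impossible. Hence $r\to0$. In the same way, as $t\to t_0$, the parameter $\psi$ converges, $r$ has a positive limit, and $s\to0$.

*Step 2: the sweeps.* As $t\to t_0$, the sides $[V_1,V_2]$ and $[V_4,V_3]$ tend to the same chord $\Gamma$, and the arcs they subtend tend to the two arcs cut off by $\Gamma$. As $t$ increases, each of these arcs shrinks strictly and continuously to a point. Therefore the sides are pairwise disjoint, and they cover $K$ except for $\Gamma$ and two points.

The maps $(t,\tau)\mapsto c+\tau ru\pm sv$ have absolute Jacobians $J_\pm$. This gives the first equality in (6). The second follows in the same way from the other two sides, with $t$ decreasing.

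*Step 3: Lipschitz bounds.* Reparametrize the family on $[0,1]$ proportionally to the total distance travelled by the vertices. The vertices are then Lipschitz, with constant at most the perimeter. We have $2r,2s\le\operatorname{diam}K$. By (5) and (6) with $F=1$, for every $t$,
$$|K|=4\int_0^1r\dot s\le4\big[r(0)s(t)+r(t)s(1)\big]\le2\operatorname{diam}K\,\big[r(t)+s(t)\big].$$
So $r+s\ge\delta:=|K|/(2\operatorname{diam}K)$.

The vector $w=(r+s)u$ is a linear function of the vertices, because $2ru=V_1-V_2$ and $2su$ is obtained by exchanging the coordinates of $V_1-V_4$. It stays in the compact convex set
$$\Big\{w:\ w_1\ge\sqrt{\delta^2+w_2^2},\ \|w\|\le\operatorname{diam}K\Big\},$$
on which $\psi$ is a smooth function of $w$. Hence $\psi$, and then $r$, $s$ and $c$, are Lipschitz. The constants depend only on an upper bound for the diameter and a lower bound for the area.

*Step 4: general domains.* Take regular domains converging to $K$ in the Hausdorff metric (see [12]). By Step 3, a subsequence of their families converges uniformly, with derivatives converging weakly-$*$ in $L^\infty$. The limit is inscribed in $K$ and satisfies Point 1.

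The quantities $X_k,Y_k,J_\pm,L_\pm$ are linear in the derivatives, with uniformly converging coefficients. So Point 2 passes to the limit, and so does (6) for continuous $F$. Finally, (6) is then an equality between finite nonnegative Borel measures, and it extends to all nonnegative Borel $F$. □

## 3 A symmetrization for both envelopes

Let $f$ be a quadratic function with quadratic part $Q$. The representation of the convex envelope by convex combinations gives
$$e_{f,K}(z)=\max\Big\{-\sum_{i=1}^3\lambda_iQ(z_i-z):\ z_i\in K,\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iz_i=z\Big\}. \tag{7}$$
Thus the error does not decrease when $K$ is enlarged, or when a concave quadratic function is added to $f$. Using only two points in (7), we also get
$$e_{f,K}(z+\tau d)\ge-(1-\tau^2)\,Q(d)\qquad\text{if }z\pm d\in K,\ |\tau|\le1. \tag{8}$$

Given the family of Theorem 2.1, we move all its rectangles to the position $c=0$, $\psi=0$ and take their union:
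$$K^\sharp=\bigcup_{t\in[0,1]}[-r(t),r(t)]\times[-s(t),s(t)].$$
We denote the nonempty horizontal sections of $K^\sharp$ by $[-R(y),R(y)]$, and the vertical ones by $[-S(x),S(x)]$. Linear interpolation of $h$ along these sections has absolute errors $R(y)^2-x^2$ and $S(x)^2-y^2$. We neither need nor claim that $K^\sharp$ is convex.

**Theorem 3.1** *For every convex domain $K$ we have $|K^\sharp|=|K|$. Moreover, for every nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$,*
$$\int_K\varphi(e_{-h,K})\ge\int_{K^\sharp}\varphi\big(R(y)^2-x^2\big),\qquad\int_K\varphi(e_{h,K})\ge\int_{K^\sharp}\varphi\big(S(x)^2-y^2\big). \tag{9}$$

**Proof.** By (8),
$$e_{-h,K}(c+\tau ru\pm sv)\ge(1-\tau^2)r^2. \tag{10}$$
Since $J_\pm\ge0$, formulas (5) and (6) give
$$\int_K\varphi(e_{-h,K})\ge\int_0^1\!\!\int_{-1}^1\varphi\big((1-\tau^2)r^2\big)\,2r\dot s\,d\tau\,dt,$$
with equality for $\varphi\equiv1$.

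All but countably many $y\in[0,s(1)]$ equal $s(t)$ for exactly one $t$, and then $R(y)=r(t)$ by monotonicity. The substitution $x=\tau r$, $y=s(t)$ turns the right-hand side into $\int_{K^\sharp}\varphi(R(y)^2-x^2)$. This proves the area identity and the first inequality. The second follows in the same way from $L_\pm$ and
$$e_{h,K}(c\pm ru+\tau sv)\ge(1-\tau^2)s^2. \qquad\square$$

The next observation is not needed for (1). It shows that, up to a null set, $K^\sharp$ does not depend on the choices made in Section 2, and can be found without computing any rectangle.

**Observation 3.1** *For the family constructed in the proof of Theorem 2.1 and every $\rho>0$,*
$$|K^\sharp\cap\{|x|\ge\rho\}|=\max_{h(d)=\rho^2}|K\cap(K+2d)|,\qquad|K^\sharp\cap\{|y|\ge\rho\}|=\max_{h(d)=-\rho^2}|K\cap(K+2d)|.$$

**Proof.** We prove the first formula, the second being symmetric. Let $C(z)=|K\cap(K+z)|$. This function is even, and $\sqrt C$ is concave on $K-K$ by the Brunn–Minkowski inequality.

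Suppose that $K$ is regular and $0<t<1$. The boundaries of $K$ and $K+2ru$ cross exactly at $V_1$ and $V_4$. The derivative of $C$ at $2ru$ in a direction $\zeta$ is the flux of $\zeta$ through the moving arc joining these points, namely $-2s\det(\zeta,v)$. This is Matheron's formula for the gradient of the covariogram (see [2]). For every $\psi'$,
$$\det\big(u(\psi')-u(\psi),v(\psi)\big)=\cosh(\psi'-\psi)-1\ge0.$$
By concavity, the maximum for $\rho=r(t)$ is therefore attained at $d=ru$.

Moreover, $\frac d{dt}C(2ru)=-4s\dot r$ and $C(0)=|K|$. Hence
$$C(2r(t)u)=|K|+4\int_t^1s\dot r=|K^\sharp\cap\{|x|\ge r(t)\}|.$$
This proves the formula for $\rho<r(0)$. Both sides are nonincreasing in $\rho$, so both vanish for $\rho\ge r(0)$.

For general $K$ we pass to the limit as in Step 4. The functions $C$ converge uniformly, and the left-hand side equals $4\int_0^1(r-\rho)_+\dot s\,dt$. □

**Example 3.1** For a triangle $T$ we have $C(z)=|T|(1-\|z\|)_+^2$, where $\|\cdot\|$ is the norm with unit ball $T-T$. By Observation 3.1, $T^\sharp$ is, up to a null set, a rhombus. The squared lengths of its diagonals are $\max_{T-T}h$ and $\max_{T-T}(-h)$.

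## 4 Optimal domains for pairs of quadratic functions

For finite $p,q\ge1$ let
$$B_{p,q}=\{(x,y):\ |x|^{2p}+|y|^{2q}\le1\},$$
and let $B_{p,q}=[-1,1]^2$ if $p$ or $q$ is infinite. Set
$$\theta=\frac1{2p}+\frac1{2q},\qquad\omega=|B_{p,q}|=\frac{4\,\Gamma(1+\frac1{2p})\,\Gamma(1+\frac1{2q})}{\Gamma(1+\theta)},\qquad\beta_p=\int_0^1(1-\tau^2)^{p-1}d\tau,$$
$$\kappa_{p,q}=\frac1{\omega^2}\Big(\frac{\beta_p}{1+\theta}\Big)^{1/p}\Big(\frac{\beta_q}{1+\theta}\Big)^{1/q}.$$
A factor with exponent $1/\infty$ is read as $1$. Then $\kappa_{p,q}$ is continuous in $(1/p,1/q)$, and
$$\kappa_{1,1}=\frac1{4\pi^2},\qquad\kappa_{1,\infty}=\frac1{24},\qquad\kappa_{\infty,\infty}=\frac1{16}.$$

Integration by parts gives $(2p+1)\int_0^1(1-\tau^2)^pd\tau=2p\beta_p$. So, for every compact set $\Omega$ with horizontal sections $[-R(y),R(y)]$,
$$\int_\Omega\big(R(y)^2-x^2\big)^p=2p\beta_p\int_\Omega|x|^{2p}. \tag{11}$$
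Also, Dirichlet's integral gives
$$\int_{B_{p,q}}|x|^{2p}=\frac{\omega}{2p(1+\theta)}. \tag{12}$$
The analogous formulas hold for $y$ and $q$.

**Lemma 4.1** *Let $f_1=-a_1x^2+b_1y^2$ and $f_2=a_2x^2-b_2y^2$, with positive coefficients. Then*
$$E_p(f_1,B_{p,q})\,E_q(f_2,B_{p,q})\le\kappa_{p,q}\,a_1b_2\,\omega^2.$$

**Proof.** For the set $B_{p,q}$ we have $R(y)^2=(1-|y|^{2q})^{1/p}$, or $R\equiv1$ in the case of the square. In both cases $R^2$ is concave. Hence $-a_1R(y)^2+b_1y^2$ is a convex underestimator of $f_1$, with error $a_1(R(y)^2-x^2)$. By (11) and (12),
$$E_p(f_1,B_{p,q})\le a_1\Big(\frac{\beta_p}{1+\theta}\Big)^{1/p},$$
and for $p=\infty$ this bound is immediate. The bound for $f_2$ is symmetric. □

We first treat the convex and concave envelopes of one function. The *matrix* of a quadratic function is the symmetric matrix $A$ of its quadratic part $z^TAz$.

**Theorem 4.1** *Let $f$ be a quadratic function with indefinite matrix $A$, and let $1\le p,q\le\infty$. For every convex domain $K$,*
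$$E_p(-f,K)\,E_q(f,K)\ge\kappa_{p,q}\,|\det A|\,|K|^2. \tag{13}$$
*Equality holds if, in some affine coordinates, $K=B_{p,q}$ and the quadratic part of $f$ is $ax^2-by^2$ with $a,b>0$. For finite $p$ and $q$ there are no other cases of equality. In particular, for $p=q=1$ equality holds if and only if $K$ is an ellipse.*

**Proof.** Both sides of (13) are invariant under affine changes of coordinates and under the addition of an affine function to $f$. So we may take $f=h$. Both sides scale equally under dilations of $K$, so we may also take $|K|=\omega$. By continuity, it is enough to prove (13) for finite $p,q$. We write $B=B_{p,q}$.

*The inequality.* By (9), (11) and (12), it suffices to show that
$$\Big(\int_{K^\sharp}|x|^{2p}\Big)^{1/p}\Big(\int_{K^\sharp}|y|^{2q}\Big)^{1/q}\ge\Big(\int_B|x|^{2p}\Big)^{1/p}\Big(\int_B|y|^{2q}\Big)^{1/q}. \tag{14}$$
The left-hand side does not change if $K^\sharp$ is replaced by its image $\Omega$ under $(x,y)\mapsto(\lambda x,y/\lambda)$. Choose $\lambda>0$ so that $\int_\Omega|x|^{2p}=\int_B|x|^{2p}$.

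We have $|\Omega|=|B|$, and the function $|x|^{2p}+|y|^{2q}$ is at most $1$ on $B$ and larger than $1$ outside. Its integral over $\Omega$ is therefore at least its integral over $B$, with equality only if $\Omega=B$ up to a null set. This proves (14), and hence (13). Lemma 4.1 shows that the stated domains give equality.

Now assume that equality holds in (13), with $p,q$ finite. Then it holds in (14), and in the two inequalities (9) with $\varphi(\xi)=\xi^p$ and $\varphi(\xi)=\xi^q$ respectively.

*The shape of $K^\sharp$.* Up to a null set, $K^\sharp$ equals
$$B'=\{|\lambda x|^{2p}+|y/\lambda|^{2q}\le1\}.$$
Let $I$ be the nonempty open interval on which $r,s>0$, and let $t\in I$. The set $K^\sharp$ contains $[0,r(t)]\times[0,s(t)]$. By monotonicity it misses $\{x>r(t),\,y>s(t)\}$. Therefore $(r(t),s(t))\in\partial B'$.

Since $s\to0$ at the left end of $I$ and $r\to0$ at the right end, these points cover the part of $\partial B'$ in the open positive quadrant. Differentiating the equation of $\partial B'$, we see that for almost all $t\in I$,
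$$\text{either}\quad\dot r=\dot s=0\quad\text{or}\quad\dot r<0<\dot s. \tag{15}$$

*Adjacent velocities.* Put $w_k=(X_k,Y_k)$. We claim that, for almost all $t\in I$, the vectors $w_k$ of any two adjacent vertices are linearly dependent. We prove this for $V_1,V_2$. The argument for the other three sides is the same, with $h$ in place of $-h$ for the sides parallel to $v$.

The claim is clear if $Y_1=Y_2=0$. Otherwise $J_+>0$ for $|\tau|<1$. We use the equality in (9), and formula (6) applied to the indicator function of $\partial K$. They show that, for almost every such $t$, there is $\tau\in(-1,1)$ for which $z=c+\tau ru+sv$ is interior to $K$ and gives equality in (10).

Let $\ell$ be an affine function supporting $CE_{-h,K}$ at $z$, and put $G=-h-\ell$. Then $G\ge0$ on $K$. Equality in (10) says that $\ell(z)$ is the value interpolated from $-h(V_1)$ and $-h(V_2)$. Hence $G(V_1)=G(V_2)=0$.

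Keep $t$ fixed and use the coordinates $(x,y)\mapsto c+xu+yv$. In them $G$ is $-x^2+y^2$ plus an affine function. It has no linear term in $x$, because it vanishes at $(\pm r,s)$. Its gradients at these two points are thus $(\mp2r,\mu)$, with the same $\mu$. For $k=1,2$, the function $t'\mapsto G(V_k(t'))$ has a minimum at $t$. So $-2rX_k+\mu Y_k=0$ for $k=1,2$, and the claim follows since $r>0$.

*The frame is constant.* Fix $t\in I$ at which Point 2 of Theorem 2.1, the claim and (15) hold. If $\dot r=\dot s=0$, then (3) and the signs of $X_k,Y_k$ force all $w_k$ to vanish. Hence $\dot\psi=0$ and $\dot c=0$.

Let then $\dot r<0<\dot s$, and suppose that $\dot\psi>0$. By (4),
$$X_4<X_1\le0,\qquad Y_3>Y_4\ge0,\qquad X_2<X_3\le0,\qquad Y_1>Y_2\ge0.$$
All $w_k$ are nonzero, so by the claim $w_k=\alpha_k(-1,m)$ with $m>0$ and $\alpha_k>0$. The four strict inequalities become
$$\alpha_1<\alpha_4<\alpha_3<\alpha_2<\alpha_1,$$
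a contradiction. The case $\dot\psi<0$ leads to the reversed chain. Hence $\dot\psi=0$.

By (2), the dependence of $w_1,w_2$ and of $w_3,w_4$ now reads $\gamma_1(\dot s\pm\gamma_2)=0$, so $\gamma_1=0$. The other two pairs give $\gamma_2(\dot r\pm\gamma_1)=0$, so $\gamma_2=0$.

Thus $c$ and $\psi$ are constant on $I$. It follows that $\partial K$ contains the boundary of $\{c+xu+yv:(x,y)\in B'\}$, so $K$ equals this set, which has the stated form. Finally, every ellipse is the unit disc in some affine coordinates, and a rotation then diagonalizes $A$. This gives the statement for $p=q=1$. □

We turn to arbitrary pairs. For functions $f_1,f_2$ with matrices $A_1,A_2$ let
$$\Delta=\det(A_1+A_2)-\det A_1-\det A_2,\qquad D(f_1,f_2)=\frac{\Delta+\sqrt{\Delta^2-4\det A_1\det A_2}}2 .$$

**Theorem 4.2** *Let $f_1,f_2$ be quadratic functions with indefinite matrices, and let $1\le p,q\le\infty$. The infimum of*
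$$\frac{E_p(f_1,K)\,E_q(f_2,K)}{|K|^2}$$
*is the same over convex polygons as over convex domains. It equals:*

1. *zero, if there is a direction along which both functions are strictly convex;*
2. *the positive number $\kappa_{p,q}\,D(f_1,f_2)$, otherwise.*

**Proof.** A convex domain $K$ contains convex polygons with area arbitrarily close to $|K|$. Over such polygons the errors are pointwise no larger than over $K$. So the two infima agree.

1. Choose coordinates in which the common direction is the $x$-axis. Up to affine terms, $f_i=a_i(x+m_iy)^2-b_iy^2$ with $a_i,b_i>0$. Over $[-n,n]\times[-1/n,1/n]$, the convex underestimator $a_i(x+m_iy)^2-b_i/n^2$ has error at most $b_i/n^2$. The area does not depend on $n$, so the infimum is zero.

2. We use Yuan's lemma [15]: if the maximum of two quadratic forms is nonnegative everywhere, then some convex combination of them is positive semidefinite. Applied to $-A_1,-A_2$, it shows that some convex combination of $A_1,A_2$ is negative semidefinite.

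   Suppose first that this combination is negative definite. Then $A_1,A_2$ can be diagonalized by the same change of coordinates, and such a change leaves $D(f_1,f_2)|K|^2$ invariant. Both matrices are indefinite, and they have no common positive direction. After exchanging the axes if necessary and dropping affine terms, we therefore have
   $$f_1=-a_1x^2+b_1y^2,\qquad f_2=a_2x^2-b_2y^2,\qquad a_i,b_i>0,\quad a_1b_2\ge a_2b_1. \tag{16}$$
   Here $\Delta=a_1b_2+a_2b_1$ and $D(f_1,f_2)=a_1b_2$. The function $f_2$ is the sum of $(b_2/b_1)(-f_1)$ and a nonpositive multiple of $x^2$. By (7) and Theorem 4.1,
   $$E_p(f_1,K)\,E_q(f_2,K)\ge\frac{b_2}{b_1}\,E_p(f_1,K)\,E_q(-f_1,K)\ge\kappa_{p,q}\,a_1b_2\,|K|^2.$$
   By Lemma 4.1, equality holds for $K=B_{p,q}$.

   In general, the case just treated applies to $f_i^\epsilon=f_i-\epsilon(x^2+y^2)$ for small $\epsilon>0$. By (7),
   $$e_{f_i,K}\le e_{f_i^\epsilon,K}\le e_{f_i,K}+\epsilon(\operatorname{diam}K)^2 .$$
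   Also $D(f_1^\epsilon,f_2^\epsilon)\to D(f_1,f_2)$ as $\epsilon\to0$. The right inequality gives (1) for each $K$. The left one shows that the infimum is at most $\kappa_{p,q}D(f_1,f_2)$. Finally, under (16) we have $D\ge\sqrt{\det A_1\det A_2}$. This persists in the limit, so the constant is positive. □

The same constant limits what can be gained by branching.

**Observation 4.1** *Let $f_1,f_2$ be as in Point 2 of Theorem 4.2. Subdivide a convex domain $K$ into convex domains $K_1,\dots,K_N$ with disjoint interiors, and use the convex envelopes over each cell. Let $\bar E_p$ and $\bar E_q$ be the normalized norms over $K$ of the resulting errors for $f_1$ and $f_2$. Then*
$$\bar E_p\,\bar E_q\ge\kappa_{p,q}\,D(f_1,f_2)\,\frac{|K|^2}{N^2}.$$
*If $p$ or $q$ is infinite, the functions have the form (16), and $K$ is a box in these coordinates, then the bound is attained for every $N$.*

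**Proof.** By continuity we may prove the bound for finite $p,q$. Write $k=\kappa_{p,q}D(f_1,f_2)$, and let $I_j=\int_{K_j}e_{f_1,K_j}^{\,p}$ and $I'_j=\int_{K_j}e_{f_2,K_j}^{\,q}$. Theorem 4.2 gives $I_j^{1/p}(I'_j)^{1/q}\ge k|K_j|^{2+2\theta}$. By the inequalities of Hölder and Jensen,
$$\Big(\sum_jI_j\Big)^{\frac1{2p\theta}}\Big(\sum_jI'_j\Big)^{\frac1{2q\theta}}\ge k^{\frac1{2\theta}}\sum_j|K_j|^{1+\frac1\theta}\ge k^{\frac1{2\theta}}\,|K|^{1+\frac1\theta}N^{-\frac1\theta}.$$
Raising to the power $2\theta$ gives the bound.

For the last statement, cut $K$ into $N$ equal parallel strips. A translation and a scaling of the axes turn each strip into $B_{p,q}=[-1,1]^2$, so Lemma 4.1 gives equality in (1) on it. The errors on different strips are translates of each other. □

**Example 4.1** Let $f_1=-xy$ and $f_2=xy$, so that $D=1/4$. Over the unit square, $e_{xy}=\min\{xy,(1-x)(1-y)\}$, and $e_{-xy}$ is its mirror image. The table compares the values of $E_pE_q/|K|^2$.

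| $p=q$ | boxes | best convex domain | ratio |
|---|---|---|---|
| $1$ | $1/144$ | $1/(16\pi^2)$ | $\approx1.10$ |
| $2$ | $1/90$ | $\approx1/123.8$ | $\approx1.38$ |
| $\infty$ | $1/16$ | $1/64$ | $4$ |

Thus the boxes used in [9] are close to optimal for the mean error, and far from optimal for the maximum error.

**Example 4.2** Let $f_1=y^2-x^2$ and $f_2=ax^2-y^2$ with $a>0$. The infimum in Theorem 4.2 is $\kappa_{p,q}$ for $a\le1$, and zero for $a>1$. The jump occurs exactly where $f_2=-f_1$.

## 5 Conclusions

We have found the exact trade-off between the errors of the convex envelopes of two indefinite bivariate quadratic functions over convex polygons of given area, in every pair of Lebesgue norms. Section 2 showed that every convex domain is swept by a monotone family of inscribed parallelograms with conjugate sides. Section 3 turned this family into a symmetrization which controls both envelopes of a function. Section 4 derived the sharp constants and, for the two envelopes of one function with finite exponents, all the optimal domains.

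Two questions remain open here. For finite $p$ and $q$ the optimal domains of Theorem 4.1 do not tile the plane, and we have not determined the best constant for subdivisions. Also, Lemma 2.1 is specific to the plane, and we do not know the sharp analogue of Theorem 4.1 for three or more variables.
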